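\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{The Value of Peer Review When Quality Comes in Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A journal whose error-free experts read a random fraction of its
submissions can reject the rest or screen them. With two levels of quality,
\citet{fourie2026} shows that the values of the two resulting stamps cross at
most once as good work becomes more common, from rejection being better to
screening being better. This paper finds exactly how much expert review is
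needed to guarantee that conclusion when quality is continuous. The pool of
papers improves by exponential tilting, and the screen's pass probability may be
any nondecreasing function of quality. The conclusion holds for every screen and
every log-concave quality density if and only if experts read at least five
papers in six. For normal quality the exact requirement is one in two, and one
in ten suffices if the screen's failure probability is log-concave. With three
levels of quality, no coverage short of full review gives a guarantee. With two
levels, the experts need be neither error-free nor randomly assigned: the values
of any two distinct rules that favour good papers cross at most once.
\end{abstract}

\noindent\textbf{Keywords:} certification; peer review; single crossing;
log-concavity

\section{Introduction}

Some rejected papers nearly meet a journal's standard, and others are far from
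it. An expert turns both kinds away. An automated screen is more likely to pass
the first kind than the second, and readers mind that mistake less. What a
screen's errors cost therefore depends on which weak papers are being submitted.

This matters for a journal with more submissions than its experts can read.
\citet{fourie2026} compares two ways of handling the overflow. Strict
verification rejects it, and scalable evaluation sends it to a screen. Each rule
is assessed by its premium, the difference in expected quality between papers
with the journal's stamp and papers without it. His main result, for papers that
are either good or bad, is that the premiums cross at most once as the share of
good papers rises. Strict verification wins below the crossing and scalable
evaluation above it. This paper asks whether the same is true when quality comes
in degrees.

I keep his two rules and let quality be a real number. Experts read a random
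fraction $p$ of the papers, the coverage, and pass exactly those above a fixed
standard. The screen may be any test that a better paper is at least as likely
to pass. The pool improves by exponential tilting. With two levels of quality
that is just a rise in the share of good work, and with normal quality it is a
rise in the mean.

The answer depends on coverage, and the thresholds are exact. The single
crossing holds for every log-concave quality density and every screen if and
only if $p\geq5/6$. For normal quality it holds for every screen if and only if
$p\geq1/2$. Below these thresholds there are examples in which a better pool
restores the advantage of strict verification. Some restriction on the
distribution is needed, because at every $p<1$ three levels of quality can
produce three crossings.

Two further results apply at low coverage. If quality is normal and the chance
of failing the screen is log-concave in quality, as it is for probit and logit
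screens, $p\geq1/10$ is enough. And if quality has two levels, any two distinct
rules that certify good papers more often than bad ones cross at most once,
whatever errors the experts make and however they are assigned.

The paper contributes to two literatures. The first studies certification when
expert attention is scarce. The closest predecessor is \citet{fourie2026}, from
whom I take the question, the two rules and the premium. His Appendix B gives a
covariance formula for continuous quality but no crossing result. It also bounds
the number of crossings by two when experts are noisy, and imposes a side
condition to obtain one crossing when review is targeted. I reduce the bound to
one and remove the condition. Later work on crowded journals studies other
margins: the allocation of scrutiny \citep{achim2026}, submission quotas
\citep{lawford2026}, and authors' effort and participation \citep{bichler2026}.
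I know of no earlier crossing theorem for the two overflow rules with more than
two levels of quality.

The second literature studies the gap between two conditional means. That gap is
the reputational return in \citet{benabou2006}. \citet{jewitt2004} relates its
dependence on a cutoff to the shape of the density, and \citet{adriani2019} ask
how it responds to the distribution of types. In those settings a cutoff divides
the two pools. Here rationing puts good papers in both pools, and neither the
unstamped pool nor the screened one need have a log-concave density. In medical
testing the binary premium is the predictive summary index of \citet{linn2006},
and the dominance case of my binary result is the likelihood-ratio comparison in
\citet{biggerstaff2000}.

Section 2 describes the model. Section 3 develops three lemmas for comparing the
rules. Section 4 states the main result. Section 5 allows imperfect experts,
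Section 6 turns to pedigree, and Section 7 concludes. The proofs are in
Appendix A, and Appendix B treats two extensions.

\section{The model}

There is a unit mass of papers, each with a hidden quality $q\in\mathbb R$.
Quality has distribution
\begin{equation}
 dF_\theta(q)=\frac{\exp(\theta q)\,dF_0(q)}{\int\exp(\theta u)\,dF_0(u)}.
 \label{eq:tilt}
\end{equation}
The index $\theta$ ranges over the interior of the set on which the denominator
is finite, assumed nonempty. If $F_0$ is normal, $\theta$ moves the mean and
leaves the variance fixed. If $F_0$ has a log-concave density, so does every
$F_\theta$, and I call the family log-concave. Uniform, exponential, logistic
and normal densities all generate such families.

A paper is good if $q>a$, where the standard $a$ satisfies $0<F_0(a)<1$. The
share of good work, $\pi=\Pr(q>a)$, is strictly increasing in $\theta$. Any
statement about rising $\theta$ is therefore a statement about rising $\pi$.

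Experts read each paper with probability $p\in(0,1)$ and pass it exactly when it
is good. A \emph{screen} is a nondecreasing function $s:\mathbb R\to[0,1]$, the
chance that a paper of each quality passes, with pass rate $g=\E[s(q)]>0$. Under
strict verification ($R$) and scalable evaluation ($S$), a paper is stamped with
probabilities
\[
 x^R(q)=p\,\mathbf 1\{q>a\},\qquad x^S(q)=x^R(q)+(1-p)s(q).
\]
The stamped shares are $m_R=p\pi$ and $m_S=p\pi+(1-p)g$. Both lie in $(0,1)$.

All papers are submitted. The market observes whether a paper is stamped ($C$)
or not ($N$), does not observe its route, and pays its expected quality. A rule
$x$ with stamped share $m$ has premium
\begin{equation}
 \Pi=\E[q\mid C]-\E[q\mid N]=\frac{\Cov(q,x(q))}{m(1-m)},
 \label{eq:cov}
\end{equation}
by Bayes' rule \citep[Appendix B.3]{fourie2026}. His baseline model is the case
$q\in\{0,1\}$, $s(1)=\alpha$, $s(0)=\beta$.

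Hold $p$, $a$ and $s$ fixed. I say that \emph{single crossing holds} if
$\Pi_R-\Pi_S$ has at most one zero in $\theta$ and, when it has one, is positive
below it and negative above it. This allows one rule to win throughout.

\section{Comparing two certificates}

Call the amount by which a selected group's mean quality exceeds the overall
mean its \emph{lift}. The lifts of a cutoff $t$ and of the screen are
\[
 h(t)=\E[q\mid q>t]-\E[q],\qquad h_s=\frac{\E[qs(q)]}{g}-\E[q]\geq0.
\]
Write $h_a=h(a)>0$ for the experts' lift, and define
\[
 \rho=\frac{h_s}{h_a},\qquad y=\frac{m_S}{1-m_R},\qquad D=1-\rho-y.
\]

\begin{lemma}[Ranking the rules]\label{lem:rank}
For every quality family and every screen,
\[
 \Pi_R-\Pi_S=\frac{(1-p)\,g\,h_a}{m_S(1-m_S)}\,D.
\]
\end{lemma}

Scalable evaluation thus wins exactly when $\rho+y>1$. The term $y$ measures how
many papers are stamped, and it always rises with $\theta$. The term $\rho$
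measures how well the screen selects relative to the experts. With two levels of
quality, $\rho=(\alpha-\beta)\pi/[\beta+(\alpha-\beta)\pi]$ never falls, which
explains the binary result. With more levels it can fall. Once the papers a
screen can catch have become rare, passing it says little, although the experts
still have many weak papers to remove.

The task is to decide whether $\rho$ can fall faster than $y$ rises at a tie.
The next lemma identifies the screens for which it falls fastest. At a given
$\theta$, write $F=F_\theta$, $G=1-F$, $V=\Var(q)$ and
$V^+(t)=\Var(q\mid q>t)$. Let $V_s$ be the variance of quality among papers that
pass the screen, and put
\[
 r=\frac{m_R}{1-m_R},\qquad \Psi(t)=h(t)+\frac{V-V^+(t)}{h(t)}.
\]
A dot denotes a derivative in $\theta$, and a prime a derivative in the cutoff.

\begin{lemma}[The least favourable screen]\label{lem:worst}
At any $\theta$ with $D=0$,
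\begin{equation}
 h_a\dot D=yV+\rho V^+(a)-V_s-h_a^2\,y(\rho+2r).
 \label{eq:slope}
\end{equation}
If $\rho=0$, then $\dot D<0$. If $\rho>0$ and the family is log-concave, there
is a unique cutoff $b<a$ with $h(b)=h_s$. It satisfies $g\leq G(b)$ and
$V_s\geq V^+(b)$, and
\begin{equation}
 \dot D\leq\rho\,[\Psi(b)-\Psi(a)]-2ryh_a,
 \label{eq:worst}
\end{equation}
with equality if $s=\gamma\mathbf 1\{q>b\}$ for some $\gamma\in(0,1]$.
\end{lemma}

The least favourable screen applies a lower standard than the experts and then
passes a random fraction of the papers that meet it. What remains is to bound
how much $\Psi$ can rise as a cutoff is lowered.

\begin{lemma}[Two bounds for log-concave quality]\label{lem:lc}
Suppose $F$ has a log-concave density. On the interior of its support, $h^2/F$
is nondecreasing and
\begin{equation}
 -\Psi'(t)\leq\frac23\,\frac{G(t)}{F(t)}\,h'(t).
 \label{eq:lc}
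\end{equation}
The constant $2/3$ cannot be lowered.
\end{lemma}

The first bound limits how many papers a screen with a given lift can pass. The
second limits how quickly that lift can deteriorate relative to the experts'.

\section{Coverage and the single crossing}

The main result gives the coverage required by each class of quality
distributions. Part (i) restates the crossing result of \citet{fourie2026}.
Parts (ii)--(iv) are new.

\begin{proposition}[The coverage that secures a single crossing]\label{prop:main}
Fix $p\in(0,1)$ in the model of Section 2.
\begin{enumerate}
\item[(i)] If quality has two levels, single crossing holds for every screen.
\item[(ii)] Single crossing holds for every normal family, standard and screen
if and only if $p\geq1/2$.
\item[(iii)] Single crossing holds for every log-concave family, standard and
screen if and only if $p\geq5/6$.
\item[(iv)] There are a family with three levels of quality, a standard and a
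screen for which $\Pi_R-\Pi_S$ changes sign at least three times.
\end{enumerate}
For each $p$ below the threshold in (ii) or (iii), the class contains an example
with at least two changes of sign. In all cases the ties are the solutions of
$\rho+y=1$.
\end{proposition}

Above the relevant threshold, an editor who finds that screening gives the more
valuable stamp can conclude that it will do so for every better pool in the
family. She need know nothing about the screen except that it does not penalise
quality.

The example behind part (iii) shows where five sixths comes from. Let quality
have a ceiling and an exponential lower tail. Let the experts pass a small top
share $\pi$, and the screen the top share $k\pi$, with $k>1$. To leading order in
$\pi$, the rules tie when $(k-1)/2=p+(1-p)k$, and the tie breaks towards strict
verification when $k+1>6p$. The two boundaries meet at $k=4$ and $p=5/6$. The
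proposition says that no other log-concave density, screen or share of good work
requires more coverage.

These are worst-case thresholds. They do not say that reversals are typical, and
familiar screens need much less coverage when quality is normal.

\begin{proposition}[Low coverage]\label{prop:low}
Suppose quality is normal, $1-s$ is log-concave and $p\geq1/10$. Then single
crossing holds for every standard.
\end{proposition}

The condition covers any screen that passes a paper when its quality plus
independent noise exceeds a cutoff, provided the noise is zero or has a
log-concave density. I do not claim that one tenth is sharp. It does include the
value $p=1/4$ used for illustration by \citet{fourie2026}. At that coverage, let
the screen pass every paper above a cutoff one standard deviation below the
experts' standard. Then $\rho+y$ is $0.955$ at $\pi=0.159$ and $1.092$ at
$\pi=0.309$. The only crossing lies between them, at a share of about $0.20$.

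\section{Imperfect expert review}

With two levels of quality, the assumptions about the experts can be dropped.
Describe any rule $j$ by the chances $x_H^j$ and $x_L^j$ that it stamps a good
and a bad paper, and let
\[
 u_j=\frac{x_L^j}{x_H^j},\qquad \ell_j=\frac{1-x_H^j}{1-x_L^j},\qquad
 \omega=\frac{\pi}{1-\pi}.
\]
A smaller $u_j$ means a cleaner stamped pool. A smaller $\ell_j$ means that
lacking the stamp is worse news.

\begin{proposition}[Any two rules]\label{prop:binary}
Let $q\in\{0,1\}$, and take two distinct rules with $0\leq x_L^j<x_H^j\leq1$. If
one has both a weakly smaller $u$ and a weakly smaller $\ell$, it has the larger
premium at every $\pi\in(0,1)$. Otherwise label the rules so that $u_1<u_2$ and
$\ell_1>\ell_2$, and set $\chi=(u_2-u_1)/(\ell_1-\ell_2)$. Rule 1 always wins if
$\chi\ell_1\ell_2\geq1$, and rule 2 always wins if $\chi\leq u_1u_2$. In the
remaining case the premiums cross exactly once, at the positive root of
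\[
 (\omega+u_1)(\omega+u_2)=\chi(1+\ell_1\omega)(1+\ell_2\omega).
\]
Rule 1 wins below the crossing and rule 2 above it.
\end{proposition}

Whenever there is a crossing, then, the cleaner stamp is the more valuable one
while good work is scarce. For $p=0.25$, $\alpha=0.75$ and $\beta=0.20$ the root
is $\omega=0.695$, which recovers Fourie's crossing at $\pi=0.410$.

\section{Pedigree and the ranking of the rules}

Tilting also describes differences between authors. Suppose the market sees a
pedigree score $z$, equal to quality plus independent normal noise with variance
$\sigma^2>0$. Review is blind: given quality, its outcome is independent of $z$.
The market then attaches a separate premium to each score.

\begin{corollary}[One dividing line among authors]\label{cor:pedigree}
Suppose that quality has a log-concave density and $p\geq5/6$; or that it is
normal and $p\geq1/2$; or that it is normal, $1-s$ is log-concave and
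$p\geq1/10$. Then either the same rule has the larger premium at every score, or
there is a score $z^*$ below which strict verification has the larger premium
and above which scalable evaluation does.
\end{corollary}

This extends the two-group disagreement in \citet[Corollary 2]{fourie2026} to
continuous pedigree and continuous quality.

\section{Conclusion}

Does a better pool of papers always move the comparison from rejecting the
overflow towards screening it? With two levels of quality any switch goes that
way. With more levels, a better pool can make the screen less useful relative to
the experts, and the switch can go the other way. Ruling this out for every
monotone screen takes coverage of one half for normal quality and five sixths
for log-concave quality.

The results concern a fixed batch of papers, a single stamp and a screen that
authors do not game. For continuous quality they concern improvement by
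exponential tilting, and I make no claim about other shifts in the distribution.
They rank premiums and not welfare. The exact coverage needed in
Proposition~\ref{prop:low} remains open.

\appendix

\section{Proofs}

Throughout, $\omega=\pi/(1-\pi)$ and $\kappa=(1-p)/(1-p\pi)\in(0,1)$. Direct
substitution gives
\begin{equation}
 y=r+\kappa g,\qquad r=\omega(1-\kappa),\qquad \kappa=(1-p)(1+r).
 \label{eq:ids}
\end{equation}
The function $D$ is smooth in $\theta$. To establish single crossing it is
therefore enough to show that $\dot D<0$ at every zero of $D$.

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Let $M=(1-p)g$. By \eqref{eq:cov}, $\Pi_R=h_a/(1-m_R)$ and
$\Pi_S=h_a(m_R+M\rho)/[m_S(1-m_S)]$. Since
$m_S(1-m_S)/(1-m_R)=m_S-yM$,
\[
 \frac{m_S(1-m_S)}{h_a}(\Pi_R-\Pi_S)=m_S-yM-m_R-M\rho=MD. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:worst}]
Consider a group selected with a fixed probability at each quality.
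Differentiating \eqref{eq:tilt} shows that the derivative of its log mass is its
lift, and the derivative of its mean is its variance. At a tie $\rho+y=1$, so
\begin{align*}
 h_a\dot\rho&=(V_s-V)-\rho\,[V^+(a)-V]=V_s-\rho V^+(a)-yV,\\
 \dot y&=h_a[r+(y-r)\rho+yr]=h_a\,y(\rho+2r).
\end{align*}
This proves \eqref{eq:slope}. If $\rho=0$, then $\Cov(q,s(q))=0$, and the
monotone function $s$ is almost surely constant. Hence $V_s=V$, $y=1$ and
$\dot D=-2rh_a<0$.

Now let $\rho>0$. Since $y>0$, also $\rho<1$. On the interior of the support,
$h$ is continuous and strictly increasing, with limit zero at the lower end. So
there is a unique $b<a$ with $h(b)=\rho h_a$. Papers that pass the screen and
papers above $b$ have the same mean $\mu_b>b$, and
\[
 g(\mu_b-b)=\E[(q-b)s(q)]\leq\E[(q-b)^+]=G(b)(\mu_b-b).
\]
Thus $g\leq G(b)$.

The variance comparison is a sign-change argument of the kind in
\citet{karlin1963}. Put $w(q)=s(q)/g-\mathbf 1\{q>b\}/G(b)$, so that
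$\E[w]=\E[qw]=0$. This function is nonnegative up to $b$ and nondecreasing above
$b$. If it is nowhere positive above $b$, then $(q-b)w\leq0$ has mean zero, so
$w=0$ almost surely. Otherwise let $c=\inf\{q>b:w(q)>0\}$. Then
$(q-b)(q-c)w\geq0$. In both cases $\E[q^2w]\geq0$, which says that
$V_s\geq V^+(b)$. Equality holds for $s=\gamma\mathbf 1\{q>b\}$. Finally, using
$V-V^+=h(\Psi-h)$ and $h(b)=\rho h_a$,
\[
 yV+\rho V^+(a)-V^+(b)=\rho h_a[\Psi(b)-\Psi(a)]+h_a^2\rho y.
\]
Substituting in \eqref{eq:slope} gives \eqref{eq:worst}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lc}]
Let $f$ be the density, which is continuous and positive on the interior of the
support. Define
\[
 e(t)=\E[q-t\mid q>t],\qquad d(t)=\E[t-q\mid q\leq t],\qquad
 V^-(t)=\Var(q\mid q\leq t).
\]
For a log-concave density, $e$ is nonincreasing and $d$ is nondecreasing
\citep{bagnoli2005}. Differentiation gives
\begin{equation}
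 h'=\frac{fe}{G},\qquad d'=1-\frac{fd}{F},\qquad
 (GV^+)'=-fe^2,\qquad (FV^-)'=fd^2.
 \label{eq:derivs}
\end{equation}
Integrating the last two gives the known identity $V^+(t)=\E[e(q)^2\mid q>t]$
\citep[see][]{hall1981} and its mirror image $V^-(t)=\E[d(q)^2\mid q\leq t]$.
Hence $V^+\leq e^2$, $V^-\leq d^2$ and $(V^+)'=(f/G)(V^+-e^2)\leq0$.

\emph{Step 1: the first bound.} Fix $t$, and abbreviate $G=G(t)$, $e=e(t)$ and
so on. Both claims are invariant to the unit of quality, so take $d(t)=1$. At any
$\tilde t\geq t$, the inequality $d'\geq0$ gives
$f(\tilde t)\leq F(\tilde t)/d(\tilde t)\leq F(\tilde t)$.

For $v\in(0,G]$, let $t_v$ be the cutoff with mass $v$ above it, and set
$E(v)=e(t_v)$. Then $E$ is nondecreasing, and
\[
 \frac{d}{dv}\,[vE(v)]=\frac{v}{f(t_v)}\geq\frac{v}{1-v}.
\]
Define
\[
 E_0(v)=\frac1v\int_0^v\frac{u\,du}{1-u}=\sum_{n\geq1}\frac{v^n}{n+1},\qquad
 k=E-E_0,\qquad e_0=E_0(G),\qquad \Delta=e-e_0.
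\]
The product $vk(v)$ starts at zero and is nondecreasing, and $E_0(v)/v$ is
increasing. Therefore
\begin{equation}
 0\leq k(v)\leq\frac{G\Delta}{v},\qquad E_0(v)\leq\frac{v}{G}\,e_0.
 \label{eq:k}
\end{equation}
In particular $e\geq e_0\geq\sum_{n\geq1}(G/2)^n=G/(2-G)$, so $e/(1+e)\geq G/2$.
Because $h=F(1+e)$,
\[
 \frac{h'}{h}=\frac{f}{FG}\,\frac{e}{1+e}\geq\frac{f}{2F}.
\]
As $t$ was arbitrary, $h^2/F$ is nondecreasing.

\emph{Step 2: the variance above the cutoff.} Put $c=e_0/2+2\Delta$. For
$v\leq G/2$, \eqref{eq:k} gives $k(v)\leq E(v)\leq E(G/2)\leq c$. For
$v\geq G/2$, it gives $k(v)\leq2\Delta\leq c$. Hence
\[
 \frac1G\int_0^Gk^2\,dv\leq\int_0^1\min\{c,\Delta/u\}^2\,du
 =2c\Delta-\Delta^2=e_0\Delta+3\Delta^2.
\]
By \eqref{eq:k}, the averages of $E_0^2$ and $2E_0k$ over $(0,G)$ are at most
$e_0^2/3$ and $2e_0\Delta$. Since $V^+$ is the average of $(E_0+k)^2$, it is at
most $e_0^2/3+3e\Delta$. Dividing by $e\geq e_0$ yields
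\begin{equation}
 \frac{V^+}{e}\leq3e-\frac83e_0.
 \label{eq:vplus}
\end{equation}

\emph{Step 3: the second bound.} From \eqref{eq:derivs},
\[
 -\frac{\Psi'}{h'}=\frac{V-V^+}{h^2}-1-\frac{e-V^+/e}{h}.
\]
The law of total variance gives $V-V^+=F(V^--V^+)+FG(1+e)^2$. Substituting this
and $h=F(1+e)$, and then using $V^-\leq1$ and \eqref{eq:vplus},
\begin{align*}
 -F(1+e)^2\,\frac{\Psi'}{h'}
 &=2G(1+e)^2-3e-2e^2+\frac{V^+}{e}+V^--1\\
 &\leq2G(1+e)^2-2e^2-\frac83e_0.
\end{align*}
So \eqref{eq:lc} follows if $G(1+e)^2-\frac32e^2\leq2e_0$. The maximum of the
left side over all real $e$ is
\[
 \frac{G}{1-2G/3}=\sum_{n\geq1}\Bigl(\frac23\Bigr)^{n-1}G^n
 \leq\sum_{n\geq1}\frac{2}{n+1}\,G^n=2e_0.
\]
The coefficient inequality is an equality at $n=1$ and follows by induction,
since $(n+1)/(n+2)\geq2/3$.

\emph{Step 4: the constant.} Take the density $\exp(q)$ on $q<0$. For $z>0$ we
have $F(-z)=\exp(-z)$, $\E[q\mid q\leq-z]=-z-1$ and $V^-=V=1$. The law of total
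variance then gives $V-V^+=h^2/F$, and
\begin{equation}
 h(-z)=\frac{z}{\exp(z)-1}=1-\frac z2+O(z^2),\qquad
 \Psi(-z)=z\coth\frac z2=2+\frac{z^2}{6}+O(z^4).
 \label{eq:exp}
\end{equation}
Both functions are analytic at zero. As $z\to0$, $-\Psi'/h'\sim2z/3$ and
$G/F\sim z$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}(i)]
Normalise the two levels to $0$ and $1$. Then
$\rho=(\alpha-\beta)\pi/[\beta+(\alpha-\beta)\pi]$ is nondecreasing in $\pi$ and
$y$ is strictly increasing. So $D$ is strictly decreasing.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}(ii)]
For the standard normal distribution, with density $\phi$,
\[
 h=\phi/G,\qquad e(t)=h(t)-t,\qquad \delta:=h'=he=1-V^+,\qquad
 \Psi(t)=2h(t)-t.
\]
The function $\delta$ is nondecreasing, because $V^+$ is nonincreasing. The
function $(\log h)'=e$ is nonincreasing.

\emph{Sufficiency.} Let $p\geq1/2$ and consider a tie. By
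Lemma~\ref{lem:worst} we may assume $0<\rho<1$. Choose the origin and unit of
quality so that it is standard normal at the tie. Then
$\log(1/\rho)=\int_b^ae(t)\,dt\geq(a-b)\,\delta(a)/h_a$, and \eqref{eq:worst}
reads $\dot D\leq\rho(a-b)-2yh_a(\rho+r)$. It is enough to prove that
\begin{equation}
 \delta(a)>B:=L(\rho)\,\frac{\sqrt\rho}{2(\rho+r)},\qquad
 L(\rho)=\frac{\sqrt\rho\,\log(1/\rho)}{1-\rho}.
 \label{eq:B}
\end{equation}
With $\tau=\frac12\log(1/\rho)$ we have $L=\tau/\sinh\tau$, so $L$ is below one
and increasing in $\rho$. From $p\geq1/2$, $g\leq1$ and \eqref{eq:ids},
\[
 r\geq r_0:=\frac{\pi}{2-\pi},\qquad \frac{1-3r}{2}\leq\rho\leq1-r.
\]
Two bounds follow. First, $B\leq1/(4\sqrt{r_0})$, since
$\rho+r\geq2\sqrt{\rho r_0}$. Second, $B\leq1/\sqrt2$. For $\rho\geq1/2$ this
follows from $B\leq1/(2\sqrt\rho)$. For $\rho\leq1/2$ it follows from
$\rho+r\geq(1+\rho)/3$, because $3\sqrt\rho/[2(1+\rho)]$ increases to $1/\sqrt2$
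on that range.

The values $\phi(0)\approx0.3989$, $\phi(1/2)\approx0.3521$ and
$G(1/2)\approx0.3085$ give $\delta(1/2)>0.73$, $\delta(0)>0.63$,
$\delta(-1/2)>0.51$ and $e(-1/2)>1$. They settle three of the four cases.
\begin{itemize}
\item If $a\geq1/2$, then $B\leq1/\sqrt2<0.73<\delta(a)$.
\item If $0\leq a<1/2$, then $\pi>0.3$ and $r_0>0.176$, so $B<0.60<\delta(a)$.
\item If $-1/2\leq a<0$, then $r_0>1/3$, so $B<0.44<\delta(a)$.
\end{itemize}
In the last case $z=-a>1/2$. Put $n=1-\pi<0.309$ and $\lambda=\phi(z)/n>z$. Now
$r_0>1/2$, so $\rho\leq1-r_0<r_0$. The function
$L(\rho)\sqrt\rho/[2(\rho+r_0)]$ bounds $B$ and increases on $(0,r_0)$.
Evaluating it at $1-r_0$,
\[
 B\leq\frac n\pi\log\frac{1+n}{2n},\qquad\text{while}\qquad
 \delta(a)=\frac n\pi\,\lambda\,e(a).
\]
Since $(1+n)/[2\phi(0)]<1.642<\exp(1/2)$ and $\log\lambda\leq\lambda-1$,
\[
 \log\frac{1+n}{2n}=\frac{z^2}{2}+\log\lambda+\log\frac{1+n}{2\phi(0)}
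 <\lambda+\frac{z^2-1}{2}\leq\lambda\,e(a).
\]
The last step uses $e(a)\geq\max\{1,z\}$. It is immediate for $z\leq1$, and for
$z>1$ we have $\lambda[e(a)-1]\geq z(z-1)\geq(z^2-1)/2$. This proves
\eqref{eq:B}.

\emph{Necessity.} Let $p<1/2$, $q\sim N(\theta,1)$ and $a=0$. Take
$s=\gamma\mathbf 1\{q>b\}$ with $b<0$ and $0<\gamma<(1-2p)/(1-p)$. In terms of
the standard normal lift, $\rho=h(b-\theta)/h(-\theta)$. At $\theta=0$ we have
$y>p/(2-p)$, while $\rho\to1$ as $b\to0$. Fix $b$ close enough to zero that
$D<0$ there. As $\theta\to\infty$,
\[
 \rho\sim\exp(b\theta-b^2/2)\to0,\qquad y\to\frac{p}{1-p}+\gamma<1,
\]
so $D>0$ eventually. As $\theta\to-\infty$, we have
$1-\rho\geq\delta(0)|b|/h(-\theta)$, a bound of order $1/|\theta|$, while $y$
vanishes at the rate of a normal tail. So again $D>0$, and there are at least
two changes of sign.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}(iii)]
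\emph{Sufficiency.} Let $p\geq5/6$ and consider a tie. By
Lemma~\ref{lem:worst} we may assume $0<\rho<1$. For $t\in[b,a]$ put
$\eta=h(t)/h_a$. The first bound of Lemma~\ref{lem:lc} gives
$F(t)\geq(1-\pi)\eta^2$. The second then gives
\[
 \Psi(b)-\Psi(a)\leq\frac23h_a\int_\rho^1
 \Bigl[\frac{1}{(1-\pi)\eta^2}-1\Bigr]d\eta
 =\frac23h_a\,y\Bigl[\frac{1+\omega}{\rho}-1\Bigr].
\]
By \eqref{eq:worst},
\[
 \dot D\leq\tfrac23h_a\,y\,(y-y_1),\qquad
 y_1:=3r-\omega=\omega(2-3\kappa).
\]
It remains to show that $y<y_1$.

At a tie $r<y<1$, so $p\pi<1/2$. Hence $\kappa<2(1-p)\leq1/3$ and $y_1>0$. Define
the convex function
\[
 \psi(v)=v-r-\kappa\,[1-(1-\pi)(1-v)^2].
\]
Clearly $\psi(0)<0$. Since $y=r+\kappa g$ and
$g\leq G(b)\leq1-(1-\pi)\rho^2$, also $\psi(y)\leq0$. Thus $\psi\leq0$ on
$[0,y]$. On the other hand,
\begin{align*}
 \frac{\psi(y_1)}{\pi}
 &=(1+\omega)(1-2\kappa)-\kappa\,[5-6\kappa-\omega(2-3\kappa)^2]\\
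 &=(1-\kappa)\bigl\{(1-\kappa)(1+\omega)-5\kappa+\omega\kappa(4-9\kappa)\bigr\}\\
 &=(1-\kappa)\Bigl\{\frac{6p-5}{1-p\pi}+\omega\kappa(4-9\kappa)\Bigr\}>0.
\end{align*}
So $y_1>y$, and $\dot D<0$.

\emph{Necessity.} For $p<1/2$ the normal example in part (ii) applies. Let
$1/2\leq p<5/6$, and let $F_0$ have density $\exp(q)$ on $q<0$. For small
$\tau>0$, take $a=-\tau$, $b=-4\tau$ and $s=\gamma\mathbf 1\{q>b\}$. At
$\theta=0$, \eqref{eq:exp} gives
\[
 1-\rho=\tfrac32\tau+O(\tau^2),\qquad r=p\tau+O(\tau^2),\qquad
 \kappa G(b)=4(1-p)\tau+O(\tau^2).
\]
None of these depends on $\gamma$. Choose $\gamma=(1-\rho-r)/[\kappa G(b)]$,
which makes $D=0$ exactly. As $\tau\to0$, $\gamma$ tends to $(3-2p)/[8(1-p)]$.
This lies in $(0,1)$ because $p<5/6$, so $s$ is a screen for small $\tau$.
Equality holds in \eqref{eq:worst}, and
\[
 \dot D=\frac{15}{6}\tau^2-3p\tau^2+O(\tau^3)
 =\frac{5-6p}{2}\,\tau^2+O(\tau^3).
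\]
Fix $\tau$ small enough that this is positive. Then $D$ is negative just below
$\theta=0$ and positive just above it. As $\theta\to\infty$,
$y\to p/(1-p)+\gamma>1$, so $D$ becomes negative again.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}(iv)]
Let $K=4/(1-p)$. Give the qualities $-K$, $-1$ and $0$ base probabilities
proportional to $1$, $1$ and $\varepsilon$. Take $a=-1/2$ and
$s=\mathbf 1\{q\geq-1\}$. Let $v$ be the share of the middle level among the two
lower levels. It does not depend on $\varepsilon$, and it increases through
$(0,1)$ with $\theta$. At fixed $v$, as $\varepsilon\to0$,
\[
 D\to\frac{1}{v+(1-v)K}-(1-p)v.
\]
The limit is positive near $v=0$, negative at $v=1/2$ and positive near $v=1$.
Fix $\varepsilon>0$ small enough to preserve these signs at three such points.
As $\theta\to\infty$, $y\to1/(1-p)>1$, so $D$ is eventually negative.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:low}]
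Consider a tie and standardise quality as in Proposition~\ref{prop:main}(ii). By
Lemma~\ref{lem:worst} we may assume $0<\rho<1$, and then $g\leq G(b)<1$.

Suppose first that $\rho\leq1-g$. A density proportional to $\phi$ times a
log-concave function has variance at most one \citep{brascamp1976}. This applies
to the papers that fail the screen, so the law of total variance gives
$1\leq gV_s+(1-g)+gh_s^2/(1-g)$. Hence $1-V_s\leq h_s^2/(1-g)\leq\rho h_a^2$.
Also $V_s\geq V^+(b)\geq V^+(a)$. By \eqref{eq:slope},
\[
 h_a\dot D\leq y(1-V_s)-h_a^2\,y(\rho+2r)\leq-2ryh_a^2<0.
\]

Now suppose that $\rho>1-g$. By \eqref{eq:ids},
$\rho=(1-\kappa)(1-\omega)+\kappa(1-g)$. It follows that $1-\omega>\rho>0$, so
$a>0$, and that $\rho\geq(1-\kappa)(1-\omega)\geq p(1-2\pi)$. By
\eqref{eq:worst} it is enough to show that
\begin{equation}
 h(b)[\Psi(b)-\Psi(a)]<2ryh_a^2.
 \label{eq:goal}
\end{equation}
Since $\Psi'=2\delta-1$, the function $\Psi$ is convex, has slope above $-1$, and
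increases on $[0,\infty)$. To three decimals,
\[
\begin{array}{c|cccc}
 t & -1.5 & -1 & 0 & 1\\ \hline
 h(t) & 0.139 & 0.288 & 0.798 & 1.525\\
 \Psi(t) & 1.778 & 1.575 & 1.596 & 2.050
\end{array}
\]
The function $\log h$ is concave with slope $h(t)-t$. So for $u\geq0$,
\[
 h(-1-u)\leq0.29\exp(-1.28u),\qquad h(-1.5-u)\leq0.14\exp(-1.6u).
\]

If $a\geq1$, then $\pi<0.16$ and $h(b)=\rho h_a>0.068\times1.52>0.1>h(-1.75)$.
So $b>-1.75$. Since $\Psi(-1.75)<2.03<\Psi(a)$, convexity gives
$\Psi(b)\leq\Psi(a)$, and \eqref{eq:goal} holds.

If $0<a<1$, then $h_a>0.79$ and $rh_a^2\geq p\,\phi(a)h(a)$. The product
$\phi h$ is log-concave and exceeds $0.318$ at both $0$ and $1$. So the right
side of \eqref{eq:goal} exceeds $0.063y$. There are three cases.
\begin{itemize}
\item If $b\geq-1$, then $\Psi(b)\leq\Psi(a)$ by convexity.
\item If $b=-1-u$ with $0\leq u\leq1/2$, then $y>0.63$ and the right side
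exceeds $0.039$. Convexity gives $\Psi(b)-\Psi(a)\leq0.38u$. The left side is at
most $0.29\times0.38u\exp(-1.28u)<0.032$.
\item If $b=-1.5-u$ with $u\geq0$, then $y>0.82$ and the right side exceeds
$0.051$. The left side is at most $0.14(0.19+u)\exp(-1.6u)<0.044$.
\end{itemize}
The last two cases use $(c+u)\exp(-ku)\leq\exp(kc-1)/k$ for $k>0$. This proves
\eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:binary}]
Under rule $j$ the stamped price is $\omega/(\omega+u_j)$ and the unstamped price
is $\ell_j\omega/(1+\ell_j\omega)$. Subtracting, $\Pi_1-\Pi_2$ has the sign of
\[
 (u_2-u_1)-(\ell_1-\ell_2)Q(\omega),\qquad
 Q(\omega)=\prod_{j=1}^2\frac{\omega+u_j}{1+\ell_j\omega}.
\]
The pair $(u_j,\ell_j)$ determines the rule, since
$x_H^j=(1-\ell_j)/(1-u_j\ell_j)$. Distinct rules therefore have distinct pairs,
and the first claim follows from $Q>0$. Because $u_j\ell_j<1$, both factors of
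$Q$ are positive and strictly increasing. So $Q$ increases strictly from
$u_1u_2$ to $1/(\ell_1\ell_2)$, read as infinity when $\ell_1\ell_2=0$. Comparing
$\chi$ with this range gives the other claims.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pedigree}]
Let $f$ be the density of quality. Given $z$, its density is proportional to
$f(q)\exp(-q^2/(2\sigma^2))\exp(zq/\sigma^2)$. This is a log-concave family with
$\theta=z/\sigma^2$, and it is normal if $f$ is. Blindness means that $p$, $a$
and $s$ are the same at every score. Apply Propositions~\ref{prop:main}
and~\ref{prop:low}.
\end{proof}

\section{Robustness and boundaries}

\subsection{Noisy experts and normal quality}

Let quality be normal. Suppose the experts apply a cutoff to $Z$, equal to
quality plus independent normal noise. Suppose the screen applies a cutoff to
quality plus normal noise of at least as large a variance. Each paper takes only
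one route, so the joint distribution of quality and the stamp is unchanged if
the screen instead reads $Z$ plus further independent normal noise. Now
$\E[q\mid Z]$ is affine in $Z$, with a positive slope that does not depend on
$\theta$. Each premium is that slope times the premium obtained by treating $Z$
as quality. Proposition~\ref{prop:low} applies to $Z$, so single crossing holds
for $p\geq1/10$.

\subsection{Targeted review and binary quality}

Let experts read good and bad papers with probabilities $p_H$ and $p_L$ in
$(0,1)$, and keep $\alpha\geq\beta$ and $\alpha>0$. Strict verification has
rates $(p_H,0)$. Scalable evaluation has
\[
 x_H=p_H+(1-p_H)\alpha>(1-p_L)\beta=x_L.
\]
The rules are distinct, so by Proposition~\ref{prop:binary} they cross at most
once, with strict verification winning below any crossing.
\citet[Appendix B.2]{fourie2026} obtains one crossing under the condition
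$(1-p_H)\alpha\geq(1-p_L)\beta$ and states that the conclusion is false in
general without it. Under his maintained assumption $\alpha\geq\beta$, the
condition is not needed.

\end{document}
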